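# Low-Rank Tensor Completion under Arbitrary Corruption via Active Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tensor completion when an adversary has altered or withheld any subset of the entries, and the algorithm may choose which entries to observe. Fix a rank $r$ and an accuracy $\epsilon$. Our algorithm observes $O(nT\log(nT))$ entries of an arbitrary $n\times\dots\times n$ tensor of order $T$ and runs in time polynomial in $nT$. It returns a rank-$r$ decomposition whose fraction of wrong entries is within $\epsilon$ of the best possible. We assume no incoherence, no genericity, and no bound on the number or size of the corruptions. The same guarantee from uniformly sampled entries would solve learning parity with noise, even for $r=1$. For incoherent tensors we also obtain exact recovery, at a corruption rate that depends on neither the order nor the dimensions.

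## 1 Introduction

Choosing which measurements to take can make an estimation problem much easier than it is under random sampling. Tensor completion is a leading example. Krishnamurthy and Singh [17] showed that a low-rank tensor with $n^T$ entries can be recovered from a number of chosen entries that is linear in $n$. Their guarantee has three restrictions: its cost is exponential in the order $T$, it needs incoherence, and every observed entry must be exact.

These restrictions matter in the settings where choosing entries is most natural. In a factorial experiment, or a sweep over the configurations of a network, each mode is one setting, so there are many modes. Some runs fail, and others return values unrelated to the model. Repeating a run may reproduce the same fault. One then wants the low-rank tensor that explains as many entries as possible. We show that, for constant rank, this problem can be solved to any constant accuracy with none of the three restrictions.

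### 1.1 Contributions

Let $N$ be the sum of the side lengths of the tensor.

1. For every input tensor, we find a rank-$r$ decomposition whose fraction of wrong entries is within $\epsilon$ of optimal. For fixed $r$ and $\epsilon$, this takes $O(N\log N)$ observations and time polynomial in $N$, with constants and exponents independent of the order (Theorem 1). To our knowledge, no polynomial-time algorithm was known in unbounded order, even for real tensors and $r=1$.
2. Under uniform sampling, the same task is as hard as learning parity with noise (Proposition 3).
3. For incoherent tensors, we obtain exact recovery whenever the data identify the tensor and the corruption in each slice is a constant margin below half the minimum distance (Theorem 4). We also give an explicit corruption rate at which identifiability is automatic (Corollary 5).
4. The main tool bounds the number of slices that can stand out from the others, independently of the order, the dimensions and the field (Theorem 2).

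## 2 Related Work

The sequential algorithm of [17] uses about $nr^{T-1/2}\mu_0^{T-1}T^2$ entries, where $\mu_0$ is the coherence. That paper treats noise only for matrices, and only Gaussian noise. Haselby et al. [14] reduce the count to $O(\mu_0nr\log r+Tnr)$ under nondegeneracy conditions on the factors, again for exact entries. Bhargava, Saraf and Volkovich [6] and Peleg, Shpilka and Volk [20] reconstruct every tensor of constant rank in time polynomial in the order. They require exact evaluations of the associated multilinear form.

Gross errors are the subject of robust PCA for matrices [9] and tensors [2]. Those results assume incoherence and sparse corruptions. Without such assumptions, the problem is known as $\ell_0$ low-rank approximation. For matrices of constant rank there are approximation schemes over finite fields [4] and over the reals [10]. They read the whole matrix and achieve relative error. The additive version is a dense constraint satisfaction problem, which can be attacked by guessing the solution on a small sample [3, 12]. A tensor of order $T$ gives constraints of arity $T$, however, and that approach is exponential in the arity. The schemes for CP rank in Frobenius norm in [18, 22] also take time exponential in the order.

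Some rank-one cases appear in coding theory. For tensors of signs with $n=2$, finding the closest rank-one sign tensor is the problem solved by Goldreich and Levin [13]. Amireddy et al. [1] list-decode linear functions from the Boolean cube to any abelian group, below error $1/2$. This covers $n=2$ and rank-one tensors with no zero entry. Testing and local correction of rank-one sign tensors are studied in [11, 24].

Several of our techniques have precedents. The correction step adapts exhaustive sampling [3, 12], and we search over guesses in the manner of parametric search [19]. Theorem 2 is in the spirit of correlation rounding [21], with a dimension count in place of entropy. Lemma 9 combines the counting argument of [16] with the principle, familiar from stable regularity [23], that approximate symmetries of a stable relation come from a subgroup.

## 3 Definitions and Preliminaries

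The field $\mathbb F$ is $\mathbb R$, $\mathbb C$, or a fixed finite field. Over $\mathbb R$ and $\mathbb C$, running time counts arithmetic operations and comparisons, and outputs may be algebraic numbers, represented as in [5].

Let $X=[n_1]\times\dots\times[n_T]$, with all $n_t\ge2$, and let $N=\sum_t n_t$. Random points of $X$ are uniform and independent. The input is a function $\mathbb M:X\to\mathbb F\cup\{\bot\}$, where $\bot$ marks a withheld entry. For a tensor $\mathbb A:X\to\mathbb F$, set
$$\operatorname{err}(\mathbb A)=\Pr_x[\mathbb A(x)\ne\mathbb M(x)],\qquad \mathrm{OPT}=\min_{\operatorname{rank}(\mathbb A)\le r}\operatorname{err}(\mathbb A).$$

An **index** is a pair $(t,i)$ with $i\in[n_t]$. Its **slice** is $\{x:x_t=i\}$, and its **mass** is $1/n_t$. The mass of a set of indices is the sum of their masses, so all indices together have mass $T$. We write $x[t,i]$ for $x$ with coordinate $t$ set to $i$. We write $(x,z)_Q$ for the point that follows $x$ on the modes in $Q$ and follows $z$ elsewhere.

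Vectors in $\mathbb F^r$ are multiplied coordinatewise. Let $\mathbf 1$ be the all-ones vector, $\langle a\rangle$ the sum of the coordinates of $a$, and $G$ the group of vectors with no zero coordinate. A **product map** is a function $P(x)=\prod_t a_t(x_t)$ with $a_t:[n_t]\to\mathbb F^r$. The tensors of (CP) rank at most $r$ are exactly the functions $\langle P\rangle$. We write $P_Q$ for the product over $t\in Q$, and $P_{-t}$ for the product omitting $t$.

A **flat** is a nonempty affine subspace of $\mathbb F^r$. Points count as flats.

**Definition.** For $w\in\mathbb F^r$ and $v\in\mathbb F$, the **equation** $[w,v]$ is the function on flats that equals $1$ at $L$ if $\langle aw\rangle=v$ for all $a\in L$, and equals $0$ otherwise. We set $[w,\bot]=[0,1]$, which is the zero function. A **profile** is a finite convex combination of equations.

For example, the value of the profile $\mathbb E_x[P(x),\mathbb M(x)]$ at a point $a$ is the fraction of entries explained when the $r$ terms of $P$ are reweighted by $a$.

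For a bounded real function $\pi$ on flats and $g\in\mathbb F^r$, define
$$(g\pi)(L)=\pi(gL),\qquad \|\pi\|=\sup_L|\pi(L)|,\qquad \|\pi\|_+=\sup_L\pi(L).$$
Then
$$g[w,v]=[gw,v],\qquad \|g\pi\|\le\|\pi\|,\qquad \|g\pi\|_+\le\|\pi\|_+, \tag{1}$$
and both inequalities are equalities for $g\in G$.

## 4 Completion under Arbitrary Corruption

If we knew the other factors on a small sample, we could fit any one mode slice by slice. Guessing such a sample for each mode takes exponential time. Our algorithm makes a number of guesses that does not depend on $T$.

It first guesses the product of the factors over a random set of modes, at a few points. Each setting of the remaining modes then yields a profile. Changing one coordinate usually translates this profile by the ratio of two factor rows, so matching the profiles recovers that ratio, up to approximate symmetries. The matching fails on a set of indices of bounded mass, which a second stage repairs.

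The parameters $p,m,s,B$ are specified in Appendix A.

> **Algorithm 1: Robust Tensor Completion**
>
> 1. **Matching.** Independently put each mode in $R_1$ with probability $p$, in $R_2$ with probability $p$, and otherwise in neither. Draw points $o,z^1,\dots,z^m,y^1,\dots,y^s$. For $R\in\{R_1,R_2\}$, *guess* $w_R^1,\dots,w_R^m\in\mathbb F^r$ and put
> $$\Phi_R(y)=\operatorname{avg}_j\big[w_R^j,\ \mathbb M((z^j,y)_R)\big].$$
> For each index $(t,i)$, use $R=R_1$ if $t\notin R_1$ and $R=R_2$ otherwise. Choose
> $$\hat\gamma_t(i)\in\arg\min_{g\in G}\ \operatorname{avg}_l\big\|\Phi_R(y^l[t,o_t])-g\,\Phi_R(y^l[t,i])\big\|_+ .$$
> Put $\hat\Gamma(x)=\prod_t\hat\gamma_t(x_t)$ and $\hat\xi(x)=[\hat\Gamma(x),\mathbb M(x)]$.
>
> 2. **Correction.** Assign the modes independently and uniformly to $B$ groups. For each group $Q$:
>
>    (a) Draw fresh $z^1,\dots,z^m,y^1,\dots,y^s$ and *guess* $w^1,\dots,w^m\in\mathbb F^r$. For each index $(t,i)$ with $t\in Q$, put
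> $$\Psi_{t,i}=\operatorname{avg}_{j,l}\ w^j\,\hat\xi\big((y^l[t,i],z^j)_Q\big).$$
>    Let $b_t(i)$ be a point maximizing $\Psi_{t,i}$. The *gain* of the index is $\Psi_{t,i}(b_t(i))-\Psi_{t,i}(\mathbf 1)$.
>
>    (b) *Guess* a set $F$ of indices of $Q$. It is either one whole mode or, for some integers $0\le k,u\le N$, the $k$ indices of largest gain among those with $n_t\ge u$. Put $\hat e_t(i)=b_t(i)$ on $F$, and $\hat e_t(i)=\mathbf 1$ on the other indices of $Q$.
>
> 3. **Candidate.** *Guess* $c\in\mathbb F^r$ and form $\big\langle c\,\hat\Gamma(x)\prod_t\hat e_t(x_t)\big\rangle$.
>
> 4. **Selection.** Among the candidates from all guesses, return one with the fewest errors on a fresh uniform sample.

The guesses may range over an infinite field. Appendix A.3 shows that they fall into polynomially many classes, which can be listed.

**Theorem 1.** *For $r\ge1$ and $0<\epsilon<1/2$ there is $K=(r/\epsilon)^{O(r)}$ with the following property. For every order $T$, all side lengths and every input $\mathbb M$, Algorithm 1 observes at most $KN\log N$ entries and runs in time $N^K$. With probability at least $0.9$, it returns an $r$-term decomposition of a tensor $\hat{\mathbb M}$ with*
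$$\operatorname{err}(\hat{\mathbb M})\le\mathrm{OPT}+\epsilon .$$

The theorem applies at every corruption rate. If some rank-$r$ tensor explains 2% of the entries, the algorithm can find one that explains 1.9%. All positions are chosen before any entry is seen, so one round of measurement suffices. Over a finite field, the time can be reduced to $2^KN^{O(1)}$.

The dependence of the sample size on $N$ is within a logarithm of the number of parameters. Some additive error is unavoidable without incoherence, because a tensor with one nonzero entry has rank one and that entry cannot be found cheaply. Time polynomial in all of $N$, $r$ and $1/\epsilon$ is unlikely: taking $T=3$ and $\epsilon<1/|X|$ would decide tensor rank, which is NP-hard [15].

The following result explains why the matching step works. Once we average over a random set of modes, only a bounded mass of indices has a visible effect.

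**Theorem 2.** *Let $\xi$ assign an arbitrary equation to each point of $X$. For $R\subseteq[T]$, put $\pi_R(x)=\mathbb E_z\,\xi((z,x)_R)$. Let $R$ contain each mode independently with probability $p$. Then the indices $(t,i)$ with*
$$\mathbb E_x\big\|\pi_R(x[t,i])-\pi_R(x)\big\|>\eta$$
*have expected mass at most $2^{18}r^2/(p\eta^5)$.*

One difficulty remains. Each matched ratio may be off by an approximate symmetry, and a product involves $T$ such errors. Lemma 9 shows that their effect does not accumulate, because they all permute one finite family of flats.

### 4.1 Lower Bounds for Uniform Sampling

In the decision form of learning parity with noise, one receives pairs $(x,b)$ with $x$ uniform in $\{0,1\}^T$. Either $b$ is a hidden parity of $x$, flipped with probability $0.1$, or $b$ is uniform. The best known algorithm for telling these cases apart takes time $2^{O(T/\log T)}$ [7].

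**Proposition 3.** *Let $\mathbb F$ have characteristic other than $2$. Suppose a polynomial-time algorithm achieves the error guarantee of Theorem 1 from uniformly sampled entries, for $r=1$, $n_t=2$ and $\epsilon=0.1$. Then the decision form of learning parity with noise can be solved in polynomial time.*

The hard tensors here are perfectly incoherent. Choosing the entries therefore brings a computational advantage separate from the advantage for coherent tensors found in [17].

## 5 Exact Completion

Exact recovery requires information about every slice. Call a product map $P$ **$\kappa$-spread on $Q$** if
$$\Pr_x[\langle aP_Q(x)\rangle\ne0]\ge\kappa\qquad\text{for every }a\ne0 .$$

This is a weak form of incoherence. Suppose the $r$ rank-one terms of $P_Q$ are linearly independent, and their span has coherence $\mu$ in the sense of [17]. In a vector of that span, each squared entry is at most $\mu r$ times the mean squared entry. Hence we may take $\kappa=1/(\mu r)$.

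We make two changes to Algorithm 1. Each candidate is refitted once on every slice, and we select the candidate whose worst slice has the least error. Appendix B gives the details.

**Theorem 4.** *Let $T\ge2$ and $\mathbb A=\langle P\rangle$, where $P$ is $\kappa$-spread on $[T]\setminus\{t\}$ for every $t$. Suppose $\mathbb M$ differs from $\mathbb A$ on at most a fraction $\beta\le\kappa/2-\epsilon$ of every slice. Suppose no other tensor of rank at most $r$ is within $\beta+\epsilon$ of $\mathbb M$ on every slice. Then the modified algorithm returns $\mathbb A$ with probability at least $0.9$, within the sample and time bounds of Theorem 1.*

**Corollary 5.** *Let $P$ be as in Theorem 4. Suppose the modes can also be partitioned into three sets, on each of which $P$ is $\kappa$-spread. Then, with probability at least $0.9$, $\mathbb A$ is recovered exactly under any corruption of at most a fraction $\kappa^4/(24r^3)$ of every slice. For fixed $r$ and $\kappa$, this takes $O(N\log N)$ entries and polynomial time.*

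For a rank-one tensor with no zero entry, Theorem 4 gives recovery at every $\beta<1/4$. Here $\kappa=1$. If another rank-one tensor agrees with $\mathbb A$ on more than half of every slice, then any two parallel slices share a position of agreement. The factors are then proportional, and the tensors are equal.

The value $1/4$ is optimal when $4$ divides $n_1$ and $n_2$. Flipping half the signs in each of the first two factors changes half of every slice. An adversary can apply exactly half of those changes in every slice.

## 6 Conclusions and Open Problems

When entries can be chosen, fitting a tensor of constant rank is tractable in every order and at every corruption rate. Our exponents are large, so the result establishes tractability and does not yet give a practical method. We leave three questions open.

1. Can the running time over $\mathbb R$ be brought down to $f(r,\epsilon)\,N^{O(1)}$?
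2. Can the number of observations be made polynomial in $r$? The only exponential loss in that number comes from Lemma 9.
3. Is there a similar guarantee when small dense noise is present together with gross errors?

## A Proof of Theorem 1

We show that some guesses produce a good candidate, and then that the guesses can be searched. Facts about profiles and concentration are collected in Appendices D and E.

Let $\delta=\epsilon/30$, let $C$ be a large absolute constant, and set
$$p=\frac{\delta^2}{200r^2},\qquad \eta=\frac1{18}\Big(\frac{\delta}{3r}\Big)^{r+1},\qquad \Lambda=\frac{Cr^2}{p\eta^5},\qquad B=\Big\lceil\frac{100\Lambda^3}{\delta^2}\Big\rceil,$$
$$\nu=\frac{\delta}{100B},\qquad m=\lceil Cr^2/\nu^4\rceil,\qquad s=m\lceil\log_2N\rceil .$$

Steps 1 and 2 observe at most $2msN$ entries. By Lemma 11, an average of $m$ i.i.d. profiles has expected distance at most $\nu$ from its mean. An average of $s$ is within $\nu$ of its mean except with probability $10^{-3}/N$. The same holds for scalars in $[0,1]$.

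### A.1 The Matching Step

**Lemma 6.** *Fix a product map $P$. With probability at least $0.95$, there are guesses in Step 1 for which the following holds. There are $c\in\mathbb F^r$ and maps $e_t:[n_t]\to\mathbb F^r$, equal to $\mathbf 1$ outside a set of indices of mass at most $\Lambda$, with*
$$\operatorname{err}\Big\langle c\,\hat\Gamma\prod_te_t\Big\rangle\le\operatorname{err}\langle P\rangle+3\delta .$$

*Proof.* **Separating the zeros.** Discard each rank-one term of $P$ that is nonzero with probability less than $\delta/r$. This changes at most a fraction $\delta$ of the entries. Write what remains as $c_0Z\Gamma$, where:

- $c_0\in\{0,1\}^r$ marks the retained terms;
- $\Gamma=\prod_t\gamma_t$ is obtained by replacing zero factor entries, and all factor entries of discarded terms, by $1$;
- $Z=\prod_t\zeta_t$, with $\zeta_t(i)\in\{0,1\}^r$, records the zeros of the retained terms.

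Thus $\gamma_t(i)\in G$. If a retained term has a fraction $q_t$ of zeros in mode $t$, then $\prod_t(1-q_t)\ge\delta/r$, so $\sum_tq_t\le\ln(r/\delta)$. The indices with $\zeta_t(i)\ne\mathbf 1$ therefore have mass at most $r^2/\delta$.

Let $Z'$ be the product of the $\zeta_t$ over $t\notin R_1\cup R_2$. By Markov's inequality, $\Pr_x[Z'\ne Z]\le\delta$ except with probability $0.01$. Put
$$\xi(x)=[\Gamma(x),\mathbb M(x)],\qquad \pi=\mathbb E_x\,Z'(x)\xi(x).$$
Then $\pi(c_0)\ge1-\operatorname{err}\langle P\rangle-2\delta$. Define $\pi_R$ from $\xi$ as in Theorem 2. Since $Z'$ ignores the modes in $R_1$ and $R_2$, we have $\pi=\mathbb E_yZ'(y)\pi_R(y)$ for both choices of $R$.

**Typical indices.** Take the guesses $w_R^j=\Gamma_R(z^j)$, and put
$$\hat\pi_R(y)=\Gamma_{[T]\setminus R}(y)\,\Phi_R(y)=\operatorname{avg}_j\xi((z^j,y)_R).$$
With $R$ chosen for $t$ as in the algorithm, call $(t,i)$ *typical* if
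$$\operatorname{avg}_l\big\|\hat\pi_R(y^l[t,i])-\pi_R(y^l)\big\|\le4\eta . \tag{2}$$

Let $d_R(y)=\|\hat\pi_R(y)-\pi_R(y)\|$. Each of the following statements holds for both choices of $R$, except with probability $0.01$.

1. We have $\mathbb E_yd_R(y)\le\eta$. This follows from Markov's inequality and $\nu\le\eta/200$.
2. The indices singled out by Theorem 2 have mass $O(r^2/(p\eta^5))$. The theorem applies because $\xi$ does not depend on $R$.
3. Every average in (2) is within $\eta$ of its expectation over the $y^l$. Moreover, $\pi'=\operatorname{avg}_lZ'(y^l)\pi_R(y^l)$ satisfies $\|\pi'-\pi\|\le\eta$.

The expectation of the left side of (2) is at most
$$\mathbb E[d_R(y)\mid y_t=i]+\mathbb E_y\|\pi_R(y[t,i])-\pi_R(y)\| .$$
By Lemma 12, the first term exceeds $2\eta$ on indices of mass at most $1/\eta$. Hence the atypical indices have mass $O(r^2/(p\eta^5))$.

The point $o$ is independent of everything so far. The expected number of modes with $(t,o_t)$ atypical equals the mass of the atypical indices. Call $(t,i)$ *good* if both $(t,i)$ and $(t,o_t)$ are typical. Except with a further probability $0.01$, the indices that are not good have mass at most $\Lambda/2$.

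**The error at a good index.** Let $(t,i)$ be good. For $g\in G$, put $h=g\,\gamma_t(o_t)/\gamma_t(i)$. By (1), the objective in Step 1 equals
$$\operatorname{avg}_l\|\hat\pi_R(y^l[t,o_t])-h\hat\pi_R(y^l[t,i])\|_+ .$$
By (2), this is within $8\eta$ of $\operatorname{avg}_l\|\pi_R(y^l)-h\pi_R(y^l)\|_+$.

The latter quantity vanishes at $h=\mathbf 1$. It is therefore at most $16\eta$ at the value $h_t(i)$ corresponding to the minimizer. Apply $Z'(y^l)$ to the $l$th term, and use (1) and convexity. This gives $\|\pi'-h_t(i)\pi'\|_+\le16\eta$. Therefore
$$\hat\gamma_t(i)=h_t(i)\,\frac{\gamma_t(i)}{\gamma_t(o_t)},\qquad \|\pi-h_t(i)\pi\|_+\le18\eta . \tag{3}$$

**Combining the errors.** Put $h_t(i)=\mathbf 1$ at the other indices, and let $h(x)=\prod_th_t(x_t)$. Lemma 9 gives a finite family $\mathcal O$ of flats, permuted by every $h_t(i)$, on which $\pi\ge\pi(c_0)-\delta$. Every $h(x)$ permutes $\mathcal O$ as well. Hence
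$$\operatorname{avg}_{L\in\mathcal O}\ \mathbb E_x\big[h(x)Z'(x)\Gamma(x),\mathbb M(x)\big](L)=\operatorname{avg}_{L\in\mathcal O}\pi(L)\ge\pi(c_0)-\delta .$$

Choose a flat whose term on the left is at least the average, and choose any point $a$ in it. Then $\operatorname{err}\langle a\,hZ'\Gamma\rangle\le\operatorname{err}\langle P\rangle+3\delta$.

By (3), we can write $a\,hZ'\Gamma=c\,\hat\Gamma\prod_te_t$ with $c=a\Gamma(o)$, where $e_t(i)=\mathbf 1$ at every good index with $\zeta_t(i)=\mathbf 1$. The remaining indices have mass at most $\Lambda/2+r^2/\delta\le\Lambda$. ∎

### A.2 The Correction Step

**Lemma 7.** *Fix $\hat\Gamma$, $c$ and $(e_t)$ as in Lemma 6. With probability at least $0.97$, some guesses in Steps 2 and 3 give a candidate with error at most $\operatorname{err}\langle c\,\hat\Gamma\prod_te_t\rangle+24\delta$.*

*Proof.* **The groups.** Let $\theta_t=\Pr_i[e_t(i)\ne\mathbf 1]$, so that $\sum_t\theta_t\le\Lambda$. For a group $Q$, put
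$$\theta_Q=\sum_{t\in Q}\theta_t,\qquad \Theta_Q=\sum_{t,t'\in Q,\ t\ne t'}\theta_t\theta_{t'} .$$
We have $\mathbb E\sum_Q\Theta_Q\le\Lambda^2/B$. So $\sum_Q\Theta_Q\le\delta^2/\Lambda$ except with probability $0.01$.

Call $Q$ *heavy* if it contains a mode with $\theta_t>\delta/\Lambda$, and designate one such mode. Otherwise call $Q$ *light*. In a heavy group, the undesignated $\theta_t$ sum to at most $\Theta_Q\Lambda/\delta$. In a light group, $\theta_Q^2\le\Theta_Q+\theta_Q\delta/\Lambda$. It follows that
$$\sum_{Q\text{ heavy}}\ \sum_{t\in Q\text{ undesignated}}\theta_t\le\delta,\qquad \sum_{Q\text{ light}}\theta_Q^2\le2\delta . \tag{4}$$

Reset $e_t$ to $\mathbf 1$ on the undesignated modes of heavy groups. This costs at most $\delta$. We now replace $e_t$ by $\hat e_t$, one group at a time.

**Linearization.** At the turn of $Q$, let $W(z)$ be $c$ times the product of the current corrections outside $Q$. It does not depend on the fresh samples for $Q$. Take the guesses $w^j=W(z^j)$, and put
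$$\psi(y)=\mathbb E_z\,W(z)\hat\xi((y,z)_Q),\qquad \hat\psi(y)=\operatorname{avg}_jW(z^j)\hat\xi((y,z^j)_Q),$$
$$d_Q=\mathbb E_y\|\hat\psi(y)-\psi(y)\| .$$
Each $d_Q$ has expectation at most $\nu$. So, except with probability $0.02$,
$$\sum_Qd_Q\le\delta,\qquad \big\|\Psi_{t,i}-\mathbb E_y\hat\psi(y[t,i])\big\|\le\nu\quad\text{for all }(t,i). \tag{5}$$

For any corrections $f=(f_t)_{t\in Q}$, the fraction of entries explained is within $d_Q$ of
$$V(f)=\mathbb E_y\ \hat\psi(y)\Big(\prod_{t\in Q}f_t(y_t)\Big).$$
Let $\varphi_t=\Pr_i[f_t(i)\ne\mathbf 1]$, and define
$$S(f)=\sum_{t\in Q}\frac1{n_t}\sum_i\big(\Psi_{t,i}(f_t(i))-\Psi_{t,i}(\mathbf 1)\big).$$
We claim that
$$|V(f)-V(\mathbf 1)-S(f)|\le2\nu\sum_t\varphi_t+2\sum_{t\ne t'}\varphi_t\varphi_{t'} . \tag{6}$$

To see this, fix $y$, and let $k$ be the number of modes with $f_t(y_t)\ne\mathbf 1$. Compare the change in the value of $\hat\psi(y)$ from applying all corrections with the sum of the changes from applying each one alone. They agree if $k\le1$. Otherwise they differ by at most $k+1\le2k(k-1)$. Now average over $y$, using $\mathbb E\,k(k-1)=\sum_{t\ne t'}\varphi_t\varphi_{t'}$ and (5). This proves (6).

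**Choosing $F$.** In a heavy group, let $F$ be the designated mode. Then $S(\hat e)\ge S(e)$, and both corrections live on one mode. By (6), the replacement costs at most $2d_Q+4\nu$.

In a light group with $\theta_Q=0$, let $F$ be empty. Otherwise consider the indices of mass at most $\theta_Q$, that is, those with $n_t\ge\lceil1/\theta_Q\rceil$. They include every index where $e_t(i)\ne\mathbf 1$. Add them to $F$ in decreasing order of gain, until $F$ has mass at least $\theta_Q$ or none remain.

Then $F$ has mass at most $2\theta_Q$. Gains are nonnegative, so the mass-weighted gain of $F$ is at least that of any set of these indices with mass at most $\theta_Q$. Hence $S(\hat e)\ge S(e)$. By (6) and $\theta_Q\le1$, the replacement costs at most $2d_Q+6\nu+10\theta_Q^2$.

Finally, guess the given $c$ in Step 3. By (4) and (5), the total cost is at most $\delta+2\delta+6B\nu+20\delta\le24\delta$. ∎

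### A.3 Searching the Guesses

Fix the samples of Steps 1 and 2. There are $N^{O(B)}$ choices for the integers describing the sets $F$, and we try them all. The other guesses form a vector $\omega\in\mathbb F^d$, where $d=((B+2)m+1)r$. Over a finite field, we try every $\omega$ and solve the optimizations by enumeration. Suppose from now on that $\mathbb F$ is $\mathbb R$ or $\mathbb C$.

**The optimizations need only linear algebra.** To maximize a profile over points, try one point from each flat cut out by at most $r$ of its equations.

For Step 1, consider a term $\sup_L(\Phi'(L)-\Phi(gL))$. Enlarge $L$ to the solution set of those equations of $\Phi'$ that hold on $L$. This preserves $\Phi'(L)$ and cannot increase $\Phi(gL)$. So only the at most $(m+1)^r$ flats cut out by equations of $\Phi'$ matter.

For each such flat, the condition that a given equation of $\Phi$ holds on $gL$ is a linear system in $g$. The objective cannot increase when more of these conditions hold. It therefore suffices to try one point of $G$ from each flat that is cut out by at most $r$ conditions and meets $G$.

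If that flat is $u_0+\operatorname{span}(u_1,\dots,u_k)$, then one of the points $\sum_{j=0}^k\tau^ju_j$, for $\tau=0,\dots,r^2$, lies in $G$. This is because each coordinate is a nonzero polynomial in $\tau$ of degree at most $r$.

**There are few computation paths.** Below, $K_1,K_2,K_3$ denote quantities of the form $(r/\epsilon)^{O(r)}$. Run Steps 1–3, and compare the candidate with $\mathbb M$ at $v$ given points. This takes $\ell\le vN^{K_1}$ field operations and zero tests.

Each $\hat\gamma_t(i)$ comes from two nested linear systems of size $O(r^2)$. Each $\hat e_t(i)$ solves at most $r$ linear equations whose coefficients are products of $T$ such values and a guess. By Cramer's rule, along any path every test asks whether a polynomial in $\omega$ of degree at most $D=(2rT)^{O(1)}$ vanishes.

We claim that the points of an irreducible variety $Y\subseteq\mathbb C^d$ follow at most $\deg(Y)(1+\ell D)^{\dim Y}$ paths. This is clear when $Y$ is a point. In general, the generic points of $Y$ follow one path. Every other point lies on one of at most $\ell$ hypersurfaces of degree at most $D$, none of which contains $Y$. By Bézout's inequality, each meets $Y$ in components of smaller dimension and total degree at most $D\deg Y$. The claim follows by induction. In particular, there are at most $(1+\ell D)^d$ paths.

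**The paths can be listed.** We use the following result [5, Chapter 13]. Given $\ell$ polynomial equations and inequations of degree at most $D$ in $d$ real variables, one can decide feasibility and find a solution in $(\ell D)^{O(d)}$ operations. Complex variables are split into real and imaginary parts.

Run the algorithm symbolically in $\omega$, exploring only feasible branches. This gives one guess for each path. All guesses on a path make the same errors on the $v$ points, so this implements Step 4.

**Selection.** By the count above, the candidates have at most $(vN)^{K_2}$ error patterns on any $v$ points. Take $v=K_3\log N$ fresh points. By Lemma 10, except with probability $0.01/N$, every candidate has empirical error within $\delta$ of its true error.

Apply Lemmas 6 and 7 to an optimal $P$. With probability at least $0.9$, the output has error at most
$$\mathrm{OPT}+3\delta+24\delta+2\delta\le\mathrm{OPT}+\epsilon .$$
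The sample and time bounds follow from the parameter choices. ∎

Over a finite field, the sets $F$ need not be guessed. In each group, estimate $V(\hat e)$ for all $O(N^2)$ options on $s$ fresh points $y$, and keep the best. With high probability this costs at most a further $2\nu$ per group. Only $\omega$ is then enumerated, which gives time $2^KN^{O(1)}$.

## B Proofs of Theorem 4 and Corollary 5

Use the parameters of Appendix A with $\delta=\epsilon^3/100$. After Step 3, draw fresh $y^1,\dots,y^s$. Simultaneously replace each $\hat e_t(i)$ by a point maximizing
$$\operatorname{avg}_l\Big(c\prod_{t'\ne t}\hat e_{t'}(y^l_{t'})\Big)\hat\xi(y^l[t,i]). \tag{7}$$
In Step 4, sample $K_3\log N$ points from each slice, and minimize the largest empirical slice error. The argument of Appendix A.3 applies unchanged.

*Proof of Theorem 4.* Write $P=\prod_ta_t$. On the slice $(t,i)$, the row $a_t(i)$ explains at least a fraction $1-\beta$ of the entries. By spreadness, any other row $a$ satisfies
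$$\Pr\big[\langle aP_{-t}(x)\rangle=\mathbb M(x)\mid x_t=i\big]\le1-\kappa+\beta\le1-\beta-2\epsilon . \tag{8}$$

Spreadness also shows that each coordinate of $a_t(i)$ is nonzero for at least a fraction $\kappa$ of the $i$. Each term of $P$ is thus nonzero with probability at least $\kappa^2\ge4\epsilon^2$. So the proof of Lemma 6 discards no term.

If $h\ne\mathbf 1$, then $ha_1(i)\ne a_1(i)$ for at least a fraction $\kappa$ of the $i$. By (8), the profile $\pi$ in that proof satisfies
$$\pi(\mathbf 1)-\pi(h)\ge2\epsilon\kappa-2\delta>18\eta .$$
Hence (3) forces $h_t(i)=\mathbf 1$ at every good index. We obtain the exact identity
$$P=c\,\hat\Gamma\prod_te_t,\qquad c=\Gamma(o),\qquad e_t(i)=\frac{a_t(i)}{\gamma_t(o_t)\,\hat\gamma_t(i)},$$
with $e_t(i)=\mathbf 1$ outside a set of mass at most $\Lambda$.

Define the ideal profile
$$\Psi^*_{t,i}=\mathbb E\Big[\Big(c\prod_{t'\ne t}e_{t'}(x_{t'})\Big)\hat\xi(x)\ \Big|\ x_t=i\Big].$$
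By (8), its value at $e_t(i)$ exceeds its value at every other point by at least $2\epsilon$. So every profile at distance less than $\epsilon$ from $\Psi^*_{t,i}$ has $e_t(i)$ as its only maximizing point.

In Step 2, define $W$ for every group from these true corrections. Statements (4) and (5) hold as before. Let $F$ be the designated mode in a heavy group, and all indices in a light group. For $(t,i)\in F$, (4) shows that the corrections on the other modes of its group are all trivial except with probability $\sqrt{2\delta}$. Thus
$$\|\Psi_{t,i}-\Psi^*_{t,i}\|\le\nu+\sqrt{2\delta}+\mathbb E\big[\|\hat\psi(y)-\psi(y)\|\ \big|\ y_t=i\big].$$

By Lemma 12, the last term is at most $d_Q+\epsilon/2$ outside a set of mass $4d_Q/\epsilon^2$. Outside that set the right side is less than $\epsilon$. Summing over groups, we get $\hat e_t(i)=e_t(i)$ outside a set of mass
$$\delta+4\delta/\epsilon^2\le\epsilon/2 .$$

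Except with probability $0.01$, every profile (7) is then within $\nu+\epsilon/2<\epsilon$ of $\Psi^*_{t,i}$. The refitted candidate is exactly $\mathbb A$.

Except with probability $0.01$, all slice errors of all candidates are estimated to within $\delta$. The selected candidate is therefore within $\beta+2\delta$ of $\mathbb M$ on every slice. By hypothesis it equals $\mathbb A$. The failure probabilities sum to at most $0.1$. ∎

*Proof of Corollary 5.* Let $\rho=\kappa^4/(8r^3)$ and take $\beta=\epsilon=\rho/3$. By Theorem 4, it suffices to show that a tensor $\langle P'\rangle$ within $\rho$ of $\mathbb A$ on every slice equals $\mathbb A$.

Let $Q_1,Q_2,Q_3$ be the three sets of modes. For each $Q_j$, choose $r$ settings of its modes in turn. Choose each uniformly among the settings where $P_{Q_j}$ lies outside the span of its earlier values. By spreadness, each choice has density at most $1/\kappa$ relative to the uniform distribution.

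The two tensors disagree somewhere on the resulting $r\times r\times r$ grid with probability at most $r^3\rho/\kappa^3\le1/8$. Call a setting of $Q_j$ *bad* if it gives a disagreement with one of the $r^2$ chosen pairs from the other two sets. The three fractions of bad settings have expected sum at most $3r^2\rho/\kappa^2$. So we can fix a grid with no disagreement, for which this sum is at most $\rho'=6r^2\rho/\kappa^2$.

On the grid, all three factor matrices of $P$ are invertible. The matrix slices span a space $\{U\operatorname{diag}(a)V^{\top}:a\in\mathbb F^r\}$ with $U,V$ invertible. Its rank-one members are those where $a$ has one nonzero coordinate. So the $r$-term decomposition on the grid is unique.

After permuting and rescaling, $P'_{Q_j}=P_{Q_j}$ at the chosen settings. Invertibility extends this equality to every setting that is not bad. Hence $\Pr_x[P'(x)\ne P(x)]\le\rho'$.

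Fix a mode $t$ and a term $k$. Some $i$ with $a_t(i)_k\ne0$ satisfies
$$\Pr[P'_k\ne P_k\mid x_t=i]\le\rho'/\kappa<\kappa .$$
Spreadness then forces $a'_t(i)_k\ne0$. Doing this for each $k$ gives $\lambda\in G$ with $P'_{-t}=\lambda P_{-t}$ except with probability $r\rho'/\kappa$. For every $i$, it follows that
$$\Pr\big[\langle(\lambda a'_t(i)-a_t(i))P_{-t}\rangle\ne0\big]\le\rho+r\rho'/\kappa<\kappa .$$
So $\lambda a_t'=a_t$.

This holds for every $t$, so each term of $P'$ is a constant multiple of the corresponding term of $P$. The constant is $1$, because that term is nonzero with probability at least $\kappa^2>\rho'$. ∎

## C Proof of Proposition 3

Identify $X$ with $\{0,1\}^T$, and present an example $(x,b)$ as the entry $(-1)^b$ at position $x$. Polynomially many positions are distinct with probability $1-o(1)$. Up to that error, the examples are distributed as samples from a tensor whose labels were all drawn in advance.

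In the parity case, the signed parity is a rank-one tensor, and its error is at most $0.11$ with probability $1-o(1)$. So the output has error at most $0.21$ with probability at least $0.9-o(1)$. In the uniform case, the output is wrong on a fresh example with probability at least $1/2$. Testing it on $T$ further examples separates the two cases. ∎

## D Properties of Profiles

**Lemma 8.** *Let $\xi$ assign an equation to each point of $X$. The indices with $\|\mathbb E[\xi\mid x_t=i]-\mathbb E\xi\|>\eta$ have mass at most $256r^2/\eta^4$.*

*Proof.* Call these indices *informative*, and let $\lambda$ be their mass. For each one, choose a flat $L_t(i)$ and a sign $\sigma_t(i)$ with
$$\sigma_t(i)\big(\mathbb E[\xi\mid x_t=i]-\mathbb E\xi\big)(L_t(i))>\eta .$$
For an equation $E$, put $\phi_t(i,E)=\sigma_t(i)E(L_t(i))$. Put $\phi_t(i,E)=0$ at the other indices.

Let $x,x'$ be independent points, and let $\varepsilon_t$ be independent uniform signs. Then
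$$\eta\lambda\le\mathbb E\sum_t\big(\phi_t(x_t,\xi(x))-\phi_t(x'_t,\xi(x))\big)\le\mathbb E\sup_E\sum_t\big(\phi_t(x_t,E)-\phi_t(x_t',E)\big).$$
Exchanging $x_t$ and $x_t'$ at random bounds the right side by $2\,\mathbb E\sup_E\sum_t\varepsilon_t\phi_t(x_t,E)$.

Fix $x$, and suppose it uses $k$ informative indices. Among the corresponding $k$ flats, consider those on which $E$ holds. They are exactly the flats in the list that lie in their joint affine span, and at most $r+1$ of them generate that span. So the vector $(\phi_t(x_t,E))_t$ takes at most $(k+1)^{r+1}$ values, each of norm at most $\sqrt k$.

Lemma 10, the bound $\ln(k+1)\le\sqrt k$, and Jensen's inequality give
$$\eta\lambda\le2\,\mathbb E\sqrt{2k(r+1)\ln(k+1)}\le4\sqrt r\ \mathbb E\,k^{3/4}\le4\sqrt r\,\lambda^{3/4}.$$
Rearranging proves the lemma. ∎

*Proof of Theorem 2.* Modes in $R$ contribute nothing. For $t\notin R$, put
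$$J_t(R)=\Pr_x\big[\|\pi_R(x)-\pi_{R\cup\{t\}}(x)\|>\eta/4\big].$$

Fix $R$ and the coordinates outside it, and apply Lemma 8 to the coordinates inside it. Averaging over the outside coordinates gives
$$\sum_{t\in R}J_t(R\setminus\{t\})\le2^{16}r^2/\eta^4 .$$
The event $t\in R$ is independent of $R\setminus\{t\}$. Therefore
$$\mathbb E\sum_{t\notin R}J_t(R)=\frac{1-p}{p}\ \mathbb E\sum_{t\in R}J_t(R\setminus\{t\})\le\frac{2^{16}r^2}{p\eta^4}.$$

Let $J_t(R,i)$ be the probability defining $J_t(R)$, conditioned on $x_t=i$. The profile $\pi_{R\cup\{t\}}(x)$ does not depend on $x_t$, and any two profiles are at distance at most $1$. So
$$\mathbb E_x\|\pi_R(x[t,i])-\pi_R(x)\|\le\eta/2+J_t(R,i)+J_t(R).$$
The last two terms average to $2J_t(R)$ over $i$. By Markov's inequality, the left side exceeds $\eta$ for at most a fraction $4J_t(R)/\eta$ of the $i$. Summing over $t$ and taking expectations proves the theorem. ∎

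**Lemma 9.** *Let $\pi$ be a profile and let $0<\delta<1$. There is a finite nonempty family $\mathcal O$ of flats with the following properties.*

*(a) Every $L\in\mathcal O$ satisfies $\pi(L)\ge\max_{a\in\mathbb F^r}\pi(a)-\delta$.*

*(b) Every $h\in G$ with $\|\pi-h\pi\|_+\le(\delta/3r)^{r+1}$ permutes $\mathcal O$.*

*Proof.* Put $\tau=\delta/(3r)$. Let $L_0$ maximize $\pi(L)+2\tau\dim L$. A maximizer exists because $\pi$ takes finitely many values. Let $\mathcal L$ be the set of flats of the same dimension as $L_0$ with $\pi(L)\ge\pi(L_0)-\tau$. Every member satisfies the bound in (a), since $(2r+1)\tau\le\delta$.

We first show that $|\mathcal L|\le\tau^{-r}$. If $L\in\mathcal L$ and $L'\supsetneq L$, then
$$\pi(L')\le\pi(L_0)-2\tau\le\pi(L)-\tau .$$
So an equation drawn from $\pi$ holds on $L$ but not on $L'$ with probability at least $\tau$.

Draw $r-\dim L_0$ equations independently. Start from $\mathbb F^r$, and apply this observation to the successive solution sets. With probability at least $\tau^r$, each equation holds on $L$ and lowers the dimension by one, so the final solution set is exactly $L$. These events are disjoint for different $L$, which gives the bound.

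Let $H$ be the set of elements described in (b). Each satisfies $\pi(hL)\ge\pi(L)-\tau^{r+1}$ for every flat $L$. Let $\mathcal O_j$ consist of the flats obtained from $L_0$ by applying at most $j$ elements of $H$.

For $j\le|\mathcal L|$, the total loss is at most $\tau$, so $\mathcal O_j\subseteq\mathcal L$. These sets are nested and $|\mathcal O_0|=1$. Hence $\mathcal O_j=\mathcal O_{j+1}$ for some $j<|\mathcal L|$. Every $h\in H$ maps this finite set injectively into itself, and so permutes it. Take $\mathcal O=\mathcal O_j$. ∎

## E Concentration Results

The first lemma collects standard consequences of symmetrization, the finite maximal inequality and the bounded differences inequality [8].

**Lemma 10.** *(a) Let $U$ be a finite set of real vectors of norm at most $\rho$, and let $\varepsilon_j$ be independent uniform signs. Then $\mathbb E\max_{u\in U}\sum_j\varepsilon_ju_j\le\rho\sqrt{2\ln|U|}$.*

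*(b) Suppose a family of $\{0,1\}$-valued functions has at most $\Pi$ patterns on any $k$ points. On $k$ i.i.d. points, the largest gap between empirical and true means has expectation at most $2\sqrt{2\ln(2\Pi)/k}$. It exceeds its expectation by $u$ with probability at most $e^{-2ku^2}$.*

**Lemma 11.** *Let $\hat\pi$ be the average of $k$ i.i.d. profiles with mean $\pi$. Then $\mathbb E\|\hat\pi-\pi\|\le6\sqrt r\,k^{-1/4}$. Moreover, $\|\hat\pi-\pi\|$ exceeds its expectation by $u$ with probability at most $e^{-2ku^2}$.*

*Proof.* Suppose first that the profiles are equations. The pairs $(w,v)$ whose equations hold on a given flat form a linear subspace of $\mathbb F^{r+1}$. The pattern of a flat on $k$ equations is therefore determined by the span of at most $r+1$ of them. Apply Lemma 10(b) with $\Pi=(k+1)^{r+1}$, and use $\ln(k+1)\le\sqrt k$.

In general, draw one equation from each profile and apply Jensen's inequality. The tail bound holds because changing one profile changes the norm by at most $1/k$. ∎

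**Lemma 12.** *For $f:X\to[0,1]$ and $u>0$, the indices with $\mathbb E[f\mid x_t=i]>\mathbb Ef+u$ have mass at most $\mathbb Ef/u^2$.*

*Proof.* The functions $\mathbb E[f\mid x_t]-\mathbb Ef$ are the projections of $f$ onto mutually orthogonal subspaces. Their squared norms sum to at most $\mathbb Ef^2\le\mathbb Ef$. Apply Chebyshev's inequality in each mode and sum. ∎
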